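# The approximability of the inverse convex ordered median problem on unit-weight trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse ordered median problem asks for a change of the edge lengths, within given bounds and of minimum ℓ₁-norm, that turns a given vertex into an ordered median. We study trees with $n$ vertices, unit vertex weights and nondecreasing multipliers, where no edge at the given vertex may shrink to length zero. This case is known to be NP-hard. Let $s\le n$ be the number of distinct multipliers. We develop a randomized algorithm with expected polynomial running time and approximation ratio $O(s^{1/3}\log^5 n)$. The exponent $1/3$ is best possible under the randomized Exponential Time Hypothesis: for no constants $\varepsilon>0$ and $c$ can the ratio $O(s^{1/3-\varepsilon}\log^c n)$ be achieved in polynomial time, even on trees of depth three. The same two bounds hold for the unit-cost partial set multi-cover problem, with the number of elements in place of $s$.

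**Keywords:** Location problem, inverse optimization, ordered median, approximation algorithm, hardness of approximation

## 1 Introduction

The ordered median function of Nickel and Puerto [14] evaluates a facility by sorting its distances to the clients and multiplying the $i$-th smallest distance by a number $\lambda_i$. If the multipliers are nondecreasing, the model is called convex. It then includes the median, the center and the $k$-centrum, and an optimal location on a tree can be found efficiently [9]. In the inverse problem the location is prescribed, and the network has to be changed as little as possible so that this location becomes optimal.

Gassner [6] introduced the inverse convex ordered median problem with variable edge lengths. She showed that it is NP-hard on trees, both for unit vertex weights and for the weighted $k$-centrum, and solved the unit-weight $k$-centrum case in $O(n^3k^2)$ time. Later work has varied the model. Nguyen and Chassein [12] gave $O(n^2\log n)$ algorithms on unit-weight trees for the Chebyshev norm and the bottleneck Hamming distance. Nguyen, Nguyen-Thu and Hung [13] gave a cubic algorithm for a version with relaxed modification bounds. Variable vertex weights are treated in [11, 13], and a non-convex case in [15].

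These results do not say how well the original problem can be solved. The reduction in [6] starts from Partition and does not exclude a fully polynomial approximation scheme. In the other direction, an optimal solution for the Chebyshev norm is within a factor $n-1$ of the ℓ₁-optimum, and we know of no better published guarantee.

The problem is defined as follows. Let $T=(V,E)$ be a tree with $n$ vertices and edge lengths $\ell_e$, and let $0\le\lambda_1\le\dots\le\lambda_n$. All vertex weights are equal to 1. For a point $y$ of $T$, which may lie inside an edge, let $d_{(1)}(y)\le\dots\le d_{(n)}(y)$ be its distances to the vertices. An *ordered median* is a minimizer of
$$f_\ell(y)=\sum_{i=1}^n\lambda_i\,d_{(i)}(y).$$
Given a vertex $x$ and bounds $u_e^+,u_e^-\ge0$, the problem InvP is to find lengths $\tilde\ell$ such that

- $\ell_e-u_e^-\le\tilde\ell_e\le\ell_e+u_e^+$ for all $e\in E$,
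- $x$ is an ordered median with respect to $\tilde\ell$, and
- $\|\tilde\ell-\ell\|_1$ is minimum.

All data are rational. We assume $u_e^-\le\ell_e$, with strict inequality for the edges incident to $x$.

Let $s$ be the number of distinct values among $\lambda_1,\dots,\lambda_n$. The $k$-centrum has $s\le2$. We determine how the best approximation ratio grows with $s$, up to factors $s^{\varepsilon}$ and powers of $\log n$.

- A randomized algorithm achieves the ratio $O(s^{1/3}\log^5n)$ in expected polynomial time (Theorem 4.4). In particular, it achieves $O(n^{1/3}\log^5 n)$ for all convex multipliers.
- Under the randomized Exponential Time Hypothesis (ETH), no polynomial algorithm achieves $O(s^{1/3-\varepsilon}\log^cn)$ for any constants $\varepsilon>0$ and $c$ (Theorem 3.1). In particular, no ratio polylogarithmic in $n$ is possible.

The lower bound is proved through the partial set multi-cover problem [16], for which we obtain the same exponent (Corollary 4.5). A special case of that problem is Minimum $k$-Union. There the exponent $1/4+\varepsilon$ is attainable, and the matching lower bound rests on an average-case conjecture [2]. Our lower bound needs only a worst-case hypothesis.

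Several tools are adapted from earlier work. The relaxation to one branch and the shifting of modifications towards $x$ are due to Gassner [6]. The hardness proof uses standard zero-testing of polynomials (see [1]) and a transitivity argument in the style of Raz and Safra [17]. The idea of propagating agreement along walks of constant length comes from Dinur and Manurangsi [4]. We need it when one colour may carry many labels, and we prove this version by an entropy argument. The algorithm uses the tree rounding of [5, 10]. It also conditions a linear program on one variable, a device that Chlamtáč, Makarychev and Vakilian [3] used for a cube-root approximation of Red-Blue Set Cover.

**Organization of this paper.** Section 2 puts the optimality criterion into a form that is monotone in the edge lengths. Section 3 contains the lower bound and Section 4 the algorithm. These two sections can be read independently.

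**Notation.** We root $T$ at $x$. A *branch* is a component of $T-x$, and the edge joining it to $x$ is counted as one of its edges. A vector *dominates* another if it is at least as large in every coordinate. Logarithms have base 2.

## 2 Convex ordered medians on trees

Put $\lambda_0=0$ and $\delta_k=\lambda_{n-k+1}-\lambda_{n-k}$ for $k=1,\dots,n$. The $\delta_k$ are nonnegative, and at most $s$ of them are positive. If $S_k(y)$ is the sum of the $k$ largest distances from $y$, then $f_\ell=\sum_k\delta_kS_k$.

Consider a branch with vertex set $A$, and let $B=V\setminus A$. List all vertices by nonincreasing distance from $x$, where vertices of $B$ come first in case of a tie. Let $b_k$ be the number of vertices of $B$ among the first $k$. We call the branch *satisfied* if
$$\sum_k\delta_kb_k\ \ge\ \Theta:=\frac12\sum_kk\,\delta_k, \tag{1}$$
and *violated* otherwise.

**Lemma 2.1** (cf. [6, 9]). *The vertex $x$ is an ordered median if and only if all branches are satisfied. At most one branch is violated.*

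*Proof.* Distances are convex along every path of a tree, and hence so are $S_k$ and $f_\ell$. If the facility moves from $x$ into the branch, the distances to $A$ decrease and those to $B$ increase at unit rate. So the one-sided derivative of $S_k$ is $2b_k-k$, and (1) says that the derivative of $f_\ell$ is nonnegative. Both claims follow from convexity. □

**Lemma 2.2.** *Let $1\le j\le k$. Then $b_k\ge j$ if and only if there is a number $L$ such that*
$$\text{at least } |A|-k+j \text{ vertices of } A \text{ are at distance at most } L \text{ from } x, \tag{2}$$
$$\text{at least } j \text{ vertices of } B \text{ are at distance at least } L \text{ from } x. \tag{3}$$
*In this case $L$ can be taken to be the $j$-th largest distance in $B$.*

*Proof.* The $j$-th vertex of $B$ is among the first $k$ vertices exactly if at most $k-j$ vertices of $A$ are strictly farther from $x$. □

Thus $b_k$ does not decrease when edges of the branch are shortened or other edges are lengthened. Moreover, the length vectors satisfying (1) form a closed set.

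Assume from now on that $x$ is not an ordered median for $\ell$, and let $A$ belong to the violated branch. Put $u_e=u_e^-$ for the edges of this branch and $u_e=u_e^+$ for all other edges. In the problem Relax we choose amounts $0\le z_e\le u_e$ of minimum sum. The edges of the branch are shortened and the other edges are lengthened by these amounts, and afterwards (1) has to hold for this one branch. The next lemma extends Theorem 4.1 of [6] from the $k$-centrum to all convex multipliers.

**Lemma 2.3.** *Every feasible solution of one of the problems InvP and Relax can be turned, in polynomial time, into a feasible solution of the other without increasing the cost.*

*Proof.* Given a solution of InvP, cancel all modifications in the wrong direction. By monotonicity, (1) is preserved.

Conversely, let $\ell'$ be the length vector of a solution of Relax, and put $\ell_\theta=\ell+\theta(\ell'-\ell)$. Let $\theta^*\in(0,1]$ be the least value for which our branch is satisfied. Suppose that another branch is violated at $\theta^*$. Since violation is an open condition, both branches are violated for slightly smaller $\theta$, which contradicts Lemma 2.1. So $\ell_{\theta^*}$ is feasible for InvP. The distances from $x$ are linear in $\theta$. Hence $\theta^*$ is either 1 or one of the $O(n^2)$ values at which two of these functions cross, and it can be computed. □

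## 3 Hardness of approximation

The randomized ETH states that, for some $\gamma>0$, no randomized algorithm with bounded error decides 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$. By the sparsification lemma [8] and the usual copying of variables, it excludes time $2^{o(N)}$ for formulas with $N$ literal occurrences, at most three literals per clause and at most three occurrences per variable.

**Theorem 3.1.** *Let $0<\varepsilon<1/3$ and $c\ge0$. Under the randomized ETH, no randomized polynomial time algorithm approximates InvP within $O(s^{1/3-\varepsilon}\log^cn)$ with probability at least $2/3$. This holds even if the tree has depth three, all data are integers polynomially bounded in $n$, $u^+=0$ and $u_e^-\in\{0,1\}$ for all $e$.*

### 3.1 Partial set multi-cover

An instance of *partial set multi-cover* consists of elements $1,\dots,M$ with requirements $t_g\ge1$, a family of subsets (repetitions are allowed) and a demand $\kappa\ge1$. An element $g$ is *served* by a subfamily if it lies in at least $t_g$ of its sets. We look for a smallest subfamily that serves at least $\kappa$ elements.

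Let $n_g$ be the number of sets containing $g$. We delete the elements with $n_g<t_g$ and assume that at least $\kappa$ elements remain, since otherwise the instance is infeasible.

**Lemma 3.2.** *An instance of partial set multi-cover can be transformed in polynomial time into an instance of InvP with the same optimal value. The new instance has $s\le M+2$, its number of vertices is linear in the size of the set system, and it has the form described in Theorem 3.1. A solution of cost $C$ yields a feasible subfamily of at most $C$ sets.*

*Proof.* The tree has the following edges.

- The edge $(x,y_0)$ has length 1.
- For each set $S$ there is an edge $(y_0,y_S)$ of length 2, which may be shortened by at most 1.
- For each set $S$ and each $g\in S$, a leaf $v_{S,g}$ is attached to $y_S$ by an edge of length $2g+2$.
- Two more leaves are attached to $y_0$ by edges of length $2M+5$.
- Leaves $x_g$ are attached to $x$, with edge length $2g+4$ for $g=1,\dots,M$ and edge length $2M+7$ for $g=M+1$.

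Only the edges $(y_0,y_S)$ can be changed. Let $A$ be the vertex set of the branch containing $y_0$. Call a set $S$ *chosen* if its edge is shortened by exactly 1, and let $\chi_g\in\{0,1\}$ indicate whether the chosen sets serve $g$.

Layer $g$ consists of $x_g$ and the $n_g$ leaves $v_{S,g}$. Their distances from $x$ lie in $[2g+4,2g+5]$. The sorted list therefore starts with $x_{M+1}$, the two extra leaves, and the layers $M,M-1,\dots,1$. Within layer $g$, the leaf $v_{S,g}$ precedes $x_g$ if and only if $S$ is not chosen. For
$$k_g=3+\sum_{g'>g}(n_{g'}+1)+(n_g-t_g+1)$$
we obtain $b_{k_g}=M-g+1+\chi_g$. Also $b_1=1$.

The numbers $k_g$ are distinct and satisfy $k_g\ge2(M-g+1)+2$. Define the multipliers by $\delta_{k_g}=1$ for all $g$,
$$\delta_1=\sum_{g=1}^M\bigl(k_g-2(M-g+1)\bigr)-2\kappa\ \ge0,$$
and $\delta_k=0$ otherwise. Then
$$\sum_k\delta_k(2b_k-k)=2\Bigl(\sum_g\chi_g-\kappa\Bigr).$$
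So the branch is violated initially, and it is satisfied exactly if the chosen sets serve $\kappa$ elements. The claim follows from Lemma 2.3. □

### 3.2 Encoding a formula by labels

Fix $\varepsilon$ and $c$, and define the constants
$$t=\lceil2/\varepsilon\rceil,\qquad J=\lceil1000/\varepsilon\rceil,\qquad h=t\,2^J,\qquad m=h+2.$$
Consider a formula of the above type, with $N$ sufficiently large. Put
$$q=\lceil(2N)^{1/m}\rceil,\qquad D=3q,\qquad R=2(D+1)^h=O(N).$$
Choose a prime $p=O(N^{(c+3)/\varepsilon})$ with $\Delta:=p^\varepsilon\ge N^{c+3}$. Let $F$ be a prime field whose order lies between $(20hD(tp)^h)^2$ and twice this number. Then $|F|$ is polynomial in $N$. Fix $I\subseteq F$ with $|I|=q$. A polynomial has *low degree* if its degree in each variable is at most $D$.

**Equations.** We place the literal occurrences at distinct points $\xi\in I^m$. Occurrences in the same clause will share the *row* $\xi_1$, and occurrences of the same variable will share the *column* $\xi_2$.

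First distribute the clauses over the rows so that each row receives at most $N/q+3$ occurrences. The type of a variable is the multiset of the rows of its occurrences, so there are at most $(q+1)^3$ types. Distribute the variables of each type as evenly as possible over the columns. A row and a column then have at most
$$(N/q+3)/q+3(q+1)^3\le q^{m-2}$$
occurrences in common. The remaining $m-2$ coordinates suffice to separate them.

Introduce an unknown in $F$ for each point of $I^m$. Each clause gives an equation of degree at most 3 within its row. A variable with $r$ occurrences gives $r$ equations within its column, which state that the first copy is 0 or 1 and that the other copies equal it. The system is solvable if and only if the formula is satisfiable.

Every row and every column has at most $q^{m-1}$ equations. After padding with zero polynomials we write them as $f_{i,a,\omega}=0$, where $i\in\{1,2\}$, $a\in I$ and $\omega\in I^{m-1}$. The arguments of $f_{i,a,\omega}$ are the unknowns with $\xi_i=a$, indexed by their other coordinates. Interpolating the coefficients with degree at most $q-1$ in $a$ defines $f_{i,a,\omega}$ for all $a\in F$. Let $Z(a)=\prod_{a'\in I}(a-a')$.

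**Colours and labels.** The *colours* are the $tp$ pairs in $\{1,\dots,t\}\times\mathbb Z_p$. The *blocks* are the $p^2$ sets $\{(i,\alpha+\beta i):1\le i\le t\}$ with $\alpha,\beta\in\mathbb Z_p$. Every colour lies in $p$ blocks, and two colours lie in at most one common block. We assign independent uniformly random elements of $F$ to the colours and identify each colour with its element. For a set $K$ of colours let
$$X_K=\{\xi\in F^m:\text{ every element of }K\text{ occurs among }\xi_1,\dots,\xi_m\}.$$
We write $X_a$ for $X_{\{a\}}$. This set is the union of the $m$ slices $\{\xi_i=a\}$.

For a map $\varphi$ and a point $\omega$ with $m-1$ coordinates, let $\varphi^{i,a}(\omega)$ be the value of $\varphi$ at the point obtained by inserting $a$ into $\omega$ at position $i$. A *label of colour $a$* is a map $\varphi=(\varphi_0,\varphi_1,\varphi_2):X_a\to F^3$ whose components are polynomials of low degree on each of the $m$ slices and which satisfies
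$$f_{i,a,\omega}\Bigl(\bigl(\varphi_0^{i,a}(\omega')\bigr)_{\omega'\in I^{m-1}}\Bigr)=Z(a)\,\varphi_i^{i,a}(\omega)\qquad(i\in\{1,2\},\ \omega\in I^{m-1}). \tag{4}$$
All labels can be listed in time $tp\,|F|^{O(q^{m-1})}=2^{o(N)}$.

Two labels of colours $a$ and $a'$ are *consistent* if they agree on $X_a\cap X_{a'}$. In particular, distinct labels of the same colour are inconsistent.

**Lemma 3.3.** *Suppose that the colours are distinct elements of $F$.*

*(a) If the formula is satisfiable, there are pairwise consistent labels, one of each colour.*

*(b) If there are pairwise consistent labels of more than $4D$ colours, the formula is satisfiable.*

*Proof.* (a) Extend a solution of the equations to a polynomial $P_0$ on $F^m$ of degree at most $q-1$ in each variable. For $\varphi_0=P_0$, the left-hand side of (4) is a polynomial in $a$ of degree at most $4(q-1)$ that vanishes on $I$. Divide it by $Z(a)$ and interpolate the quotients over $\omega\in I^{m-1}$. This gives polynomials $P_1,P_2$ of low degree such that $(P_0,P_1,P_2)$ satisfies (4) for all $a\in F$. Its restrictions to the sets $X_a$ are the required labels.

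(b) The labels define one map $\varphi$ on the union of their domains. Select $D+1$ of their colours. By interpolation in $\xi_1$ there is a triple $P$ of low degree polynomials that equals $\varphi$ on $\{\xi_1=a\}$ for every selected colour $a$.

Let $a'$ be the colour of any of the labels. On a slice $\{\xi_i=a'\}$ with $i\ge2$, the maps $P$ and $\varphi$ agree for $D+1$ values of $\xi_1$, and hence everywhere. On $\{\xi_1=a'\}$ they then agree for $D+1$ values of $\xi_2$, and again everywhere.

So $P$ satisfies (4) for more than $4D$ values of $a$. Both sides of (4) have degree at most $q+3D\le4D$ in $a$, so (4) holds identically. For $a\in I$ it says that the first component of $P$ solves the equations. □

**Lemma 3.4.** *With probability at least $0.9$, the colours are distinct elements of $F$ and the following holds. Let two labels have colours $a$ and $a'$, possibly equal. If they agree on $X_{K\cup\{a,a'\}}$ for $R$ pairwise disjoint sets $K$, each consisting of at most $h$ colours other than $a$ and $a'$, then they are consistent.*

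*Proof.* Fix a nonzero polynomial of low degree in $h$ variables, and fix $R$ pairwise disjoint ordered $h$-tuples of colours. By the Schwartz–Zippel lemma, the polynomial vanishes at all these tuples with probability at most $(hD/|F|)^R$. There are at most $|F|^{R/2}$ polynomials and at most $(tp)^{hR}$ systems of tuples. So with probability at least $1-20^{-R}$ this happens for none of them. Two colours coincide with probability at most $(tp)^2/|F|\le1/400$.

Assume that neither event occurs. Enlarge the sets $K$ to size $h$, keeping them disjoint and avoiding $a$ and $a'$. This is possible because $tp\ge hR+2$. The set $X_a\cap X_{a'}$ is a union of flats, each obtained by fixing one or two coordinates. On such a flat the difference of the labels is a triple of low degree polynomials in at least $h$ variables. It becomes zero whenever one of the sets $K$ is substituted for the first $h$ variables. Hence each of its coefficients with respect to the remaining variables vanishes at $R$ disjoint tuples, and is zero. □

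From now on we assume the conclusion of Lemma 3.4.

### 3.3 Labels with many common traces

Let $\varphi$ be a label of colour $a$. For each of the $p$ blocks $Q$ containing $a$, the pair $(Q,\varphi|_{X_Q})$ is called a *trace* of $\varphi$. The labels of Lemma 3.3(a) share all their traces with other labels. The next lemma shows that for an unsatisfiable formula very little sharing is possible, even if we may take many labels of each colour.

**Lemma 3.5.** *Let $\Psi$ be a nonempty set of at most $p^2$ labels. If at least $\Delta|\Psi|$ traces belong to two or more labels of $\Psi$, then the formula is satisfiable.*

*Proof.* For each shared trace, join two labels having this trace by an edge, and mark the edge with the block of the trace. Repeatedly delete vertices of degree less than $\Delta$. A nonempty multigraph $G$ of minimum degree at least $\Delta$ remains. The edges at a vertex carry distinct blocks, all of which contain the colour of that vertex.

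Two vertices are joined by fewer than $R$ edges. If their colours differ, at most one block contains both colours. If both have colour $a$, their common blocks are disjoint apart from $a$, and $R$ such blocks would make the labels equal by Lemma 3.4.

We say that a walk *meets* a set $\Phi$ of colours if one of its blocks intersects $\Phi$. A random walk follows a uniformly chosen incident edge in each step. We will use the following observation.

> (∗) If the colour of the starting vertex is not in $\Phi$, a random walk of length $r$ meets $\Phi$ with probability at most $r|\Phi|/\Delta$.

Indeed, as long as the walk has not met $\Phi$, the colour of the current vertex is not in $\Phi$. So each colour of $\Phi$ lies in at most one block at this vertex.

The proof now has three parts.

1\. *Choice of a walk length.*Let $V_0,V_1,\dots$ be a random walk whose starting vertex is drawn with probability proportional to its degree. This walk is stationary and reversible. The conditional entropies $H_r=H(V_r\mid V_0)$ lie in $[0,2\log p]$. Hence some $r\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
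$$H_{2r}-H_r\le\frac{2\log p}{J}.$$
Let $W$ be the sequence of the first $r$ edges. By the Markov property and stationarity, $H(V_{2r}\mid V_0,W)=H_r$. So the mutual information of $W$ and $V_{2r}$ given $V_0$ equals $H_{2r}-H_r$.

2\. *The labels $V_0$ and $V_{2r}$ are inconsistent with probability at most $0.01$.*

Consider a walk of length $2r$ between labels $\varphi$ and $\psi$ of colours $a$ and $a'$. Let $K$ be the union of its blocks without $a$ and $a'$. Then $1\le|K|\le h$. All labels on the walk are defined on $X_{K\cup\{a,a'\}}$, and consecutive labels agree there. So $\varphi$ and $\psi$ agree there as well.

Suppose that $\varphi$ and $\psi$ are inconsistent. By Lemma 3.4, a maximal family of such walks with pairwise disjoint sets $K$ has fewer than $R$ members. Let $\Phi(\varphi,\psi)=\Phi(\psi,\varphi)$ be the union of these sets. It has at most $hR$ colours, contains neither $a$ nor $a'$, and is met by every walk of length $2r$ between the two labels. For consistent labels put $\Phi(\varphi,\psi)=\emptyset$.

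Let $\alpha$ be the probability that $W$ meets $\Phi(V_0,V_{2r})$. Let $\alpha'$ be the probability of the same event if $W$ and $V_{2r}$ are drawn independently given $V_0$. By (∗),
$$\alpha'\le rhR/\Delta\le\Delta^{-1/2}.$$
The relative entropy of the first distribution with respect to the second is the mutual information from part 1. By the data processing inequality it is at least $\alpha\log(1/\alpha')-1$. Therefore
$$\alpha\le\frac{(2\log p)/J+1}{(\varepsilon/2)\log p}\le0.005$$
for large $N$. By reversibility, the same bound holds for the second half of the walk. If $V_0$ and $V_{2r}$ are inconsistent, one of the two halves meets $\Phi(V_0,V_{2r})$. This proves the claim.

3\. *There are many pairwise consistent labels.*

Given $V_r=\varphi^*$, the endpoints $V_0$ and $V_{2r}$ are independent. Both have the distribution $\nu$ of the endpoint of a random walk of length $r$ from $\varphi^*$. By part 2 we can fix $\varphi^*$ so that two independent samples from $\nu$ are inconsistent with probability at most $0.01$.

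By the bound on parallel edges, each single label has $\nu$-mass at most $R/\Delta$. By (∗), each colour other than that of $\varphi^*$ has mass at most $r/\Delta$. Let $\mu$ be the mass of the colour of $\varphi^*$. Distinct labels of this colour are inconsistent, so $\mu^2-R/\Delta\le0.01$ and hence $\mu\le1/8$. It follows that every set of labels of mass at least $1/2$ contains at least $3\Delta/(8r)\ge R+2$ colours.

Let $Y$ be the set of those labels in $G$ for which the labels inconsistent with them have mass at most $1/4$. By Markov's inequality, $\nu(Y)\ge0.96$. Take two labels in $Y$, of colours $a$ and $a'$. The labels consistent with both have mass at least $1/2$. So the two labels agree on $X_{\{a,a',a''\}}$ for at least $R$ colours $a''\notin\{a,a'\}$, and they are consistent by Lemma 3.4. Since $Y$ contains at least $R+2>4D$ colours, Lemma 3.3(b) completes the proof. □

### 3.4 Proof of Theorem 3.1

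Map the traces independently and uniformly at random to $M=p^3$ elements. Each label gives one set, namely the set of the images of its $p$ traces. All requirements are equal to $t$, and the demand is $\kappa=\lceil p^2/2\rceil$.

*Suppose that the formula is satisfiable.* The $tp$ labels of Lemma 3.3(a) have $p^2$ traces in total, and each of these belongs to $t$ of the labels. The expected number of pairs of these traces with the same image is at most $p/2$. So with probability at least $1-1/p$ they have at least $\kappa$ distinct images. The optimal value is then at most $tp$.

*Suppose that the formula is unsatisfiable.* Fix a nonempty set $\Psi$ of at most $p^2/(8\Delta)$ labels. It has at most $p^3/\Delta$ traces. Call an element *crowded* if it is the image of at least $t$ of these traces, and put $z=\lceil p^2/4\rceil$. Since $\Delta^t\ge p^2$, the probability that at least $z$ elements are crowded is at most
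$$\binom Mz\Bigl(\frac{p^3}{\Delta M}\Bigr)^{tz}\le\bigl(4\mathrm e\,p\,\Delta^{-t}\bigr)^z\le2^{-p^2/4}.$$
There are at most $2^\Delta-1$ labels, and hence at most $2^{p^2/8}$ choices of $\Psi$. With probability at least $1-2^{-p^2/8}$, every such $\Psi$ therefore has at most $p^2/4$ crowded elements.

An element served by $\Psi$ is either crowded or the image of a trace shared by two labels of $\Psi$. By Lemma 3.5 there are fewer than $p^2/8$ shared traces. So $\Psi$ serves fewer than $\kappa$ elements, and the optimal value exceeds $p^{2-\varepsilon}/8$.

Now apply Lemma 3.2. The resulting instance of InvP is constructed in time $2^{o(N)}$. It has $s\le p^3+2$ and $\log^cn\le N^c\le p^\varepsilon$. For a satisfiable formula, an algorithm as in the theorem finds a solution of cost
$$O\bigl(p^{1-3\varepsilon}\cdot p^{\varepsilon}\cdot tp\bigr)=O(p^{2-2\varepsilon}),$$
which is less than $p^{2-\varepsilon}/8$ for large $N$. A constant number of runs thus decides satisfiability with bounded error in time $2^{o(N)}$. This contradicts the randomized ETH. □

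## 4 An approximation algorithm

By Lemma 2.3 it suffices to approximate Relax. This problem is feasible if and only if $z=u$ is feasible, and we assume that it is. Let OPT be its optimal value.

In any feasible solution, some vertex of $A$ ceases to be strictly farther from $x$ than some vertex of $B$. Hence OPT lies between the smallest positive difference of two distances from $x$ and $\sum_eu_e$. By trying polynomially many values, we may assume that a number $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$ is known. Runs that fail because of a wrong value of $C$ are discarded, and the cheapest solution found is returned.

**Solutions as subtrees.** Replace $u_e$ by $\min\{u_e,C\}$. Moving some modification from an edge to an edge above it preserves feasibility and cost. So, as in [6], there is an optimal solution in which an edge is modified only if all edges above it have reached their bounds. For instance, take an optimal solution that minimizes $\sum_e\mathrm{depth}(e)z_e$.

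Divide the allowance $u_e$ of each edge into a chain of at most $n$ *pieces* of size at most $C/n$. An edge with $u_e=0$ gets one piece of size zero. We add a root piece of size zero at $x$, so that the pieces form a rooted tree. The *cost* $c_i$ of piece $i$ is its size divided by $2C$.

From now on, a *solution* is a set $Z$ of pieces that contains the root and is closed under taking ancestors. It modifies each edge by the total size of the pieces of this edge in $Z$. We write $b_k(Z)$ for the resulting value of $b_k$. Rounding the above optimal solution up to whole pieces adds less than $C$. So there is a solution $Z^*$ with
$$c(Z^*)\le1\qquad\text{and}\qquad\sum_k\delta_kb_k(Z^*)\ge\Theta. \tag{5}$$

**Targets.** A *target* is a pair $g=(k,j)$ with $1\le j\le k$. A solution $Z$ *meets* it if $b_k(Z)\ge j$. We only use targets that are met by some solution. Let $P_g$ be the convex hull of the incidence vectors of the solutions that meet $g$.

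Over all solutions, the distances from $x$ take only $O(n^3)$ values, and the number $L$ in Lemma 2.2 can be restricted to these. Fix such an $L$. Whether a vertex is counted in (2) or (3) depends only on whether $Z$ contains one particular piece on its path from $x$. We put a *token* for the vertex on this piece. Vertices that are always counted have their token on the root, and vertices that are never counted have no token.

Conditions (2) and (3) now ask for a prescribed number of tokens of $A$ and of $B$, respectively. The usual bottom-up knapsack recursion on a tree minimizes any linear function under these conditions. Trying all $L$, we can optimize over $P_g$ in polynomial time. By the equivalence of optimization and separation [7], we can also solve linear programs with polynomially many constraints of the form $w\in yP_g$, $0\le y\le1$, in the variables $w$ and $y$.

For a set $\Gamma$ of targets define the *fractional cost*
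$$c^*(\Gamma)=\min\{c\cdot z:\ z\ge0\text{ dominates a point of }P_g\text{ for every }g\in\Gamma\}.$$
It is monotone, subadditive and computable in polynomial time. It is at most the cost of any solution that meets all of $\Gamma$. The next lemma gives a converse.

**Lemma 4.1.** *Let $\Gamma$ be a nonempty set of at most $n$ targets. A solution of cost $O(\log^2n)\,c^*(\Gamma)$ that meets all of them can be found in expected polynomial time.*

*Proof.* Let $z$ attain $c^*(\Gamma)$, and choose $w^g\in P_g$ with $w^g\le z$ for each $g\in\Gamma$. Put $\hat w_i=\min\{1,2\max_gw_i^g\}$. These numbers do not increase along paths from the root.

We first remove the choice of $L$. Regard $w^g$ as the mean of a random solution that meets $g$. Each outcome satisfies (2) and (3) for some $L$. Let $L_g$ be a median of this random number. Condition (2) is preserved when $L$ increases, and (3) is preserved when $L$ decreases. So each of the two conditions holds for $L_g$ with probability at least $1/2$.

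Conditioning on either event gives two *requirements* for each target. A requirement asks for $r$ out of at most $n$ given tokens. It comes with a random solution that always holds at least $r$ of these tokens and contains piece $i$ with probability at most $\hat w_i$. It suffices to fulfil all requirements.

Put $\bar z_i=0$ if $\hat w_i<1/(2n)$, and otherwise round $\hat w_i$ up to a power of two. Then $c\cdot\bar z\le4c^*(\Gamma)$, and $\bar z$ takes at most $h'=\log(2n)+1$ positive values. Sample a solution as in [5]: include the root, and if the parent $i'$ of a piece $i$ is included, include $i$ with probability $\bar z_i/\bar z_{i'}$. Then piece $i$ is included with probability $\bar z_i$.

Consider a requirement that still lacks $r'\ge1$ tokens after the union of the earlier samples has been taken. In each outcome of its random solution, select exactly $r'$ tokens that have not been collected yet. Let $f_v$ be the probability that token $v$ is selected, and let $i(v)$ be its piece. Then $\sum_vf_v=r'$ and $f_v\le\hat w_{i(v)}$. Moreover, the values $f_v$ in the subtree of any piece $i$ sum to at most $r'\hat w_i$.

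Ignore the tokens with $f_v<1/(2n)$. The remaining values have a sum $\mu\ge r'/2$. Let $X$ be the sum of $f_v/\bar z_{i(v)}$ over the remaining tokens that lie in the next sample. Then $\mathbb EX=\mu$, and $X$ is at most the number of newly collected tokens. Writing $v\wedge v'$ for the lowest common ancestor of $i(v)$ and $i(v')$, we have
$$\mathbb EX^2=\sum_{v,v'}\frac{f_vf_{v'}}{\bar z_{v\wedge v'}}\le\mu\,h'r'\le2h'\mu^2.$$
For the first inequality, fix $v$ and a value $\zeta$. All $v'$ with $\bar z_{v\wedge v'}=\zeta$ lie in the subtree of the highest piece of value $\zeta$ on the path to $i(v)$. So their values $f_{v'}$ sum to at most $r'\zeta$.

By the Paley–Zygmund inequality, $X\ge r'/4$ holds with probability at least $1/(8h')$. After $O(\log n)$ such successes the requirement is fulfilled. By Chernoff's bound, the union of $O(\log^2n)$ samples fulfils all of the at most $2n$ requirements with probability at least $3/4$. By Markov's inequality, it has cost $O(\log^2n)\,c^*(\Gamma)$ with probability at least $3/4$. We repeat the experiment until the union meets all targets within this cost. □

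**Selecting many targets.** Let $\rho=\lceil s^{1/3}\rceil$ and $\eta=1+\frac12+\dots+\frac1s$. We will use the following fact twice.

> (∗∗) If at most $s$ nonnegative numbers have a sum of at least $\mu>0$, then for some $a$ the $a$-th largest of them is at least $\mu/(a\eta)$.

The next lemma is the source of the exponent $1/3$.

**Lemma 4.2.** *Let $\mathcal G$ be a set of at most $s$ targets and let $\kappa$ be a positive integer. Suppose that a solution of cost at most 1 meets $\kappa$ of the targets. Then a nonempty set $\Gamma\subseteq\mathcal G$ with*
$$c^*(\Gamma)\le12\rho\eta\,\frac{\min\{|\Gamma|,\kappa\}}{\kappa} \tag{6}$$
*can be found in polynomial time.*

*Proof.* If $\kappa\le\rho$, take a single target that can be met at cost at most 1. So let $\kappa>\rho$.

Let $\mathcal Q$ be the set of all $y\in[0,1]^{\mathcal G}$ for which some $z\ge0$ with $c\cdot z\le1$ dominates a point of $y_gP_g$ for every $g$. If $y\in\mathcal Q$ and $y_g\ge\tau>0$ for all $g\in\Gamma$, then $c^*(\Gamma)\le1/\tau$.

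Call an entry of $y\in\mathcal Q$ *large* if it is at least $1/(2\rho)$. Call $y$ *concentrated* if its large entries sum to at least $\kappa/(2\rho)$. In that case (∗∗) gives a set $\Gamma$ of targets with large entries whose smallest entry $\tau$ is at least $\kappa/(2\rho\eta|\Gamma|)$. Hence
$$c^*(\Gamma)\le1/\tau\le\min\{2\rho,\ 2\rho\eta|\Gamma|/\kappa\},$$
and (6) holds. So we are done as soon as we know a concentrated vector.

We solve the following system in the variables $y\in[0,1]^{\mathcal G}$, $z$ and $z^g$ $(g\in\mathcal G)$:
$$\begin{aligned}
&0\le z\le1,\qquad c\cdot z\le1,\qquad \textstyle\sum_gy_g\ge\kappa,\\
&z^g\in y_gP_g,\qquad z^g\le z&&\text{for all }g\in\mathcal G,\\
&(z_i^g)_{g\in\mathcal G}\in z_i\mathcal Q&&\text{for all pieces }i.
\end{aligned}$$
It is feasible: let $z$ be the incidence vector of the assumed solution, let $y$ indicate the targets that it meets, and put $z^g=y_gz$. The last line is expressed by one copy of the constraints defining $\mathcal Q$ for each piece $i$, scaled by $z_i$. So the system is a linear program of the type described above.

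For $z_i>0$ put $y^i=(z_i^g/z_i)_{g\in\mathcal G}$. The vectors $y$ and $y^i$ lie in $\mathcal Q$, and we may assume that none of them is concentrated.

Let $\mathcal G'=\{g:y_g\ge\kappa/(2s)\}$. The entries of $y$ in $\mathcal G'$ sum to at least $\kappa/2$. If $\kappa\ge\rho^2$, they would all be large and $y$ would be concentrated. Hence
$$\rho<\kappa<\rho^2.$$

For $g\in\mathcal G'$ consider the point $w^g=z^g/y_g\in P_g$. Call a piece $i$ *private* for $g$ if $z_i>0$ and $y_g^i$ is large. For every other piece,
$$w_i^g\le\frac{z_i}{2\rho}\cdot\frac{2s}{\kappa}\le\rho z_i. \tag{7}$$
Let $\pi_g$ be the sum of $c_iw_i^g$ over the pieces that are private for $g$. Since no $y^i$ is concentrated,
$$\sum_{g\in\mathcal G'}y_g\pi_g\ \le\ \sum_{i:\,z_i>0}c_iz_i\sum_{g:\ y_g^i\text{ large}}y_g^i\ \le\ \frac{\kappa}{2\rho}.$$
So the targets in $\mathcal G'$ with $\pi_g\le2/\rho$ have total $y$-value at least $\kappa/4$. Let $\Gamma$ consist of $\lceil\kappa/4\rceil$ of them.

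Add the private coordinates of all $w^g$ with $g\in\Gamma$ to the vector $\rho z$. By (7), the result dominates each of these points $w^g$. Therefore
$$c^*(\Gamma)\le\rho+2\kappa/\rho\le3\rho,$$
and (6) follows. □

**Lemma 4.3.** *Under the assumptions of Lemma 4.2, a set $\Gamma\subseteq\mathcal G$ with $|\Gamma|\ge\kappa/2$ and $c^*(\Gamma)\le24\rho\eta$ can be found in polynomial time.*

*Proof.* Put $\kappa_0=\lceil\kappa/2\rceil$. As long as fewer than $\kappa_0$ targets have been selected, the assumed solution meets at least $\kappa_0$ of the others. Apply Lemma 4.2 to these with parameter $\kappa_0$, and select the set $\Gamma'$ that it returns. The numbers $\min\{|\Gamma'|,\kappa_0\}$ sum to at most $2\kappa_0$. The bound follows from subadditivity. □

**Reaching the threshold.** It remains to satisfy (1) exactly. The $\delta_k$ may differ by exponential factors, and the number of rounds must not depend on them.

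**Theorem 4.4.** *For InvP, feasibility can be decided in polynomial time. If the instance is feasible, a randomized algorithm finds a feasible solution of cost $O(s^{1/3}\log^5n)\cdot\mathrm{OPT}$ in expected polynomial time.*

*Proof.* Feasibility was treated at the beginning of this section. We only consider the at most $s$ indices $k$ with $\delta_k>0$. Using the knapsack recursion, compute
$$m_k=\max\{b_k(Z):c(Z)\le1\}\qquad\text{and}\qquad\sigma=\sum_k\delta_km_k-\Theta.$$
By (5) we have $\sigma\ge0$ and $\sum_k\delta_k(m_k-b_k(Z^*))\le\sigma$, where all terms are nonnegative.

The algorithm maintains integers $0\le j_k\le m_k$, the set $\Gamma_0$ of all targets $(k,j_k)$ with $j_k\ge1$, and the *deficit*
$$\Lambda=\Theta-\sum_k\delta_kj_k=\sum_k\delta_k(m_k-j_k)-\sigma.$$
It proceeds in three steps.

1. Put $j_k=m_k$ if $\delta_k>\sigma$, and $j_k=0$ otherwise. The solution $Z^*$ meets all resulting targets, so $c^*(\Gamma_0)\le1$. The deficit is at most $sn\sigma$. In particular, no further step is needed if $\sigma=0$.

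2. While $\Lambda>\sigma/s$, perform the following round. By (5), the numbers $\delta_k\max\{0,b_k(Z^*)-j_k\}$ sum to at least $\Lambda$. By (∗∗) there is a $\kappa\in\{1,\dots,s\}$ such that $Z^*$ meets at least $\kappa$ of the targets $(k,j_k')$ with
$$j_k'=j_k+\Bigl\lceil\frac{\Lambda}{\kappa\eta\,\delta_k}\Bigr\rceil.$$
Here indices with $j_k'>m_k$ are omitted. Try all values of $\kappa$ until the procedure of Lemma 4.3 returns at least $\kappa/2$ of these targets with fractional cost at most $24\rho\eta$. Raise $j_k$ to $j_k'$ for the returned targets. This lowers the deficit by at least $\Lambda/(2\eta)$. Hence there are $O(\eta\log(s^2n))=O(\log^2n)$ rounds.

3. If now $0<\Lambda\le\sigma/s$, then $\sum_k\delta_k(m_k-j_k)>\sigma$. So some $k$ satisfies $\delta_k(m_k-j_k)>\sigma/s\ge\Lambda$. Raise this $j_k$ to $m_k$. By the definition of $m_k$, this adds at most 1 to the fractional cost.

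At the end we have $\sum_k\delta_kj_k\ge\Theta$ and $c^*(\Gamma_0)=O(\rho\log^3n)$. Lemma 4.1 gives a solution of cost $O(\rho\log^5n)$ that meets all targets in $\Gamma_0$ and therefore satisfies (1). One unit of cost corresponds to a modification of $2C\le4\,\mathrm{OPT}$. Lemma 2.3 turns the solution into a feasible solution of InvP. □

Lemma 3.2 transfers the algorithm to partial set multi-cover, and Section 3.4 proves the lower bound for that problem directly.

**Corollary 4.5.** *Partial set multi-cover with unit costs, $M$ elements and input size $n$ can be approximated within $O(M^{1/3}\log^5n)$ in expected polynomial time. Under the randomized ETH, it cannot be approximated in polynomial time within $O(M^{1/3-\varepsilon}\log^cn)$ for any constants $\varepsilon>0$ and $c$.*

## Conclusion

For the inverse convex ordered median problem on unit-weight trees under the ℓ₁-norm, we have obtained the approximation ratio $O(s^{1/3}\log^5 n)$, where $s$ is the number of distinct multipliers. Under the randomized ETH, the exponent of $s$ cannot be lowered, whatever power of $\log n$ is allowed.

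In our hard instances $s$ may be as small as a power of $\log n$, so the best exponent in terms of $n$ alone remains open. It is at most $1/3$, and Lemma 3.2 with $t_g=n_g$ shows that the problem contains Minimum $k$-Union, whose conjectured exponent is $1/4$ [2]. It is also open whether the upper bound extends to edge-dependent costs, for which modifications can no longer be shifted towards $x$.
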